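# Whole-Body Tracking Near a Nonsingular Plan Is Convex up to a Constant Factor When the Limbs Can Store Angular Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best precision with which a legged robot can follow a template plan is the value of a nonconvex control problem. In this letter, we show that this problem is convex up to a constant factor. The whole-body model, with friction cones and torque limits, and a linear model with a small reaction wheel simulate each other with identical center of mass, foot, and contact force trajectories. Passing to the linear model costs almost nothing. Passing back costs a constant factor in posture tolerance and an arbitrarily small fraction of the torque limit, or the reverse. The constants do not depend on the horizon, the contact schedule, or the torque limit, and no contact margin is needed. Disturbances are allowed if they are measured as they occur. We assume a small posture tolerance, nonsingular postures, fixed footholds with upward friction cones, no impacts, and a rank condition saying that the limbs can store angular momentum about every axis. This condition is also necessary for convexity in our sense. It holds, whatever the masses, for any humanoid with six ball joints and solid links in its upper body.

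## I. Introduction

Motions for legged robots are usually planned on a simple "template" such as the Linear Inverted Pendulum [1]. The template leaves out most of the robot, so a whole-body controller can follow the plan only to some precision. A planner that is to guarantee anything about the robot must know this precision in advance.

Kurtz and coauthors brought approximate simulation [2] to this question, first for the centroidal dynamics [3] and then for the full rigid-body dynamics [4]. The latter paper, our starting point, bounds the center of mass (CoM) error of an energy shaping controller. Esteban et al. [5] later gave conditions under which a stable template gait yields an input-to-state stable gait of the full model.

These results leave the achievable precision undetermined. The bound in [4] involves a supremum over the whole-body state space, and its authors estimate it from executed trajectories. It applies only while the controller's contact constraints remain feasible. It also describes a single controller. Finding the best one is a nonconvex optimal control problem in dozens of dimensions, and with disturbances it is a differential game.

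In practice such problems are solved locally [6], replaced by convex models of the momentum dynamics [7], [8], or simply linearized [9]. We know of no result that bounds the loss in both directions independently of the horizon. The usual perturbation arguments need a short horizon or slack in the contact constraints. Slack is absent in flight, on a point foot, and on the edge of a flat foot. Indeed, ordinary linearization can misjudge the best precision by an unbounded factor (Section IV-B).

In this letter, we show that adding one reaction wheel of the right size repairs the linearization. For small tolerances, nonsingular postures, fixed footholds, and impact-free motions, we prove the following.

1. Under a rank condition on the limbs, the whole-body model and a convex model simulate each other, with a constant-factor loss in posture tolerance or in torque (Theorem 1). The convex model therefore brackets the best robust precision of all controllers (Corollary 1).
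2. If the rank condition fails, no convex model can play this role (Theorem 2).
3. The condition holds at every posture of a humanoid with solid links and ball joints at the waist, neck, shoulders, and wrists (Proposition 2).

Several ingredients are known. Angular momentum is nonholonomic [10], [11], reaction wheels are a common addition to templates [12], and the moment balance about a prescribed point is linear [8]. Small fast loops keep a nonholonomic system near a curve that it cannot follow [13]–[15], with an effort that grows as the tolerance shrinks. Our loops may use only a fixed fraction of a given torque limit, so their coupling to the planned motion can far exceed their useful effect. Lemma 3 overcomes this, and aims the loops by the rule of Blackwell's approachability theorem [16].

Section II gives background and Section III proves the main results. Section IV treats examples, and Section V concludes.

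## II. Background

One system approximately simulates another if it can match each of the other's trajectories with a uniformly small output error [2]. Our systems are constrained and time-varying, so we work directly with sets of trajectories.

**Definition 1.** An *interface* from $\Sigma$ to $\Sigma'$ is a causal map from trajectories of $\Sigma$ to trajectories of $\Sigma'$: trajectories that agree on $[0,t]$ have images that agree on $[0,t]$. It is *exact* if it preserves the output.

Consider a tree of rigid bodies with a floating base, total mass $m$, $n$ actuated joint coordinates, and generalized coordinates $q\in\mathbb R^{n+6}$. Write $c(q)$ for the CoM, $J=Dc$ for its Jacobian, and $L=A(q)\dot q$ for the angular momentum about the CoM. In general $L$ is not the derivative of a function of $q$. The obstruction is the skew bilinear map

$$\Omega_q(v_1,v_2)=\tfrac12\big(DA[v_1]v_2-DA[v_2]v_1\big)\in\mathbb R^3, \tag{1}$$

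where $DA[v]$ is the derivative of $A$ along $v$.

If $X(q)$ is the position of a material point relative to the CoM, then $Av=\int X\times DXv\,dm$. The second derivatives of $X$ cancel in (1), so

$$\hat\Omega(v_1,v_2):=\Omega(v_1,v_2)+m\,Jv_1\times Jv_2=\int V_1\times V_2\,dm, \tag{2}$$

where $V_i$ is the velocity of the material point when $\dot q=v_i$.

## III. Main Results

### A. Model Hierarchy

At the top of the hierarchy is the template. We use only the *plan* that it yields after inverse kinematics. This is a curve $q_0$ with $|\dot q_0|,|\ddot q_0|\le\beta$, together with a measurable schedule of stance feet. Its time interval $I$ is $[0,T]$ with $T\ge1$, or $[0,\infty)$. The plan need not be dynamically feasible. It stays in a set $\mathcal K$ that is compact up to base translations and on which the coordinates are regular. We write $c_0=c(q_0)$.

Let $p(q)$ stack the coordinates of all feet: positions for point feet and poses for flat feet. Each contact point $r_j$ is a smooth function of the coordinates of its foot. The contact constraints are

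$$p\in\mathcal P(t),\qquad f_j\in\mathcal F_j(t). \tag{3}$$

The convex set $\mathcal P(t)$ pins each stance foot to its planned value and may also restrict the swing feet. The convex cone $\mathcal F_j(t)$ is $\{0\}$ on a swing foot. The cones point upward: for a fixed $\eta>0$, each force $f$ in them has vertical component at least $\eta|f|$.

At the bottom is the whole-body model

$$M(q)\ddot q+b(q,\dot q)=S^T\tau+\textstyle\sum_jJ_j^Tf_j+\tau_{ext}, \tag{4}$$

where $b$ collects the Coriolis and gravity terms, $S=[0\;\;\mathbf I]$, and $J_j=Dr_j$. We describe $\tau_{ext}$ by $d=(d_f,d_m,d_\tau)$ with $|d|\le\beta$. Here $d_f$ and $d_m$ are a force and a moment on the base link, with the moment taken about $c_0$, and $d_\tau$ are joint torques. Every generalized force has this form.

Fix any norms $\|\cdot\|$ on posture errors and on torques. Let $\Sigma_1(\epsilon,\bar\tau)$ be the set of solutions of (3)–(4), with $\dot q$ locally absolutely continuous, such that

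$$\|q-q_0\|\le\epsilon,\qquad\|\tau\|\le\bar\tau .$$

Its output is $y_1=(c,p,f,d)$. We always take $\bar\tau\ge1$, in fixed units. Relations involving accelerations or forces hold almost everywhere.

The joint rows of (4) determine $\tau$. The six base rows are equivalent to the Newton–Euler equations [10]. Put $\delta=c-c_0$ and $k=L+m\,\delta\times\dot\delta$. Substituting Newton's equation into Euler's, and using (3), turns them into

$$\begin{aligned}
m(\ddot c_0+\ddot\delta-g)&=\textstyle\sum_jf_j+d_f,\\
\dot k+m\,\delta\times(\ddot c_0-g)&=\textstyle\sum_j\big(r_j(q_0)-c_0\big)\times f_j+d_m,
\end{aligned}\tag{5}$$

where $g$ is the gravity vector.

The intermediate model has a posture correction $x\in\mathbb R^{n+6}$ and a wheel momentum $w\in\mathbb R^3$. With all coefficients evaluated along the plan, define

$$\begin{aligned}
\mathcal L(x)&=A\dot q_0+\tfrac{d}{dt}(Ax)+2\Omega(x,\dot q_0),\\
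\tau_2&=S\big(M(\ddot q_0+\ddot x)+b-\textstyle\sum_jJ_j^Tf_j\big)-d_\tau .
\end{aligned}\tag{6}$$

Thus $\mathcal L$ is the linearized angular momentum. Let $\Sigma_2(\epsilon,\bar\tau)$ be the set of $(x,w,f,d)$, with $\dot x$ and $w$ Lipschitz, that satisfy (3) and (5) with

$$\delta=Jx,\qquad p=p(q_0)+Dp\,x,\qquad k=\mathcal L(x)+w,$$

and obey the limits

$$\begin{gathered}
\|x\|\le\epsilon,\qquad\|\tau_2\|\le\bar\tau,\qquad|\ddot x|\le C_0\bar\tau,\\
|w|\le C_0\sqrt{\bar\tau\epsilon^3},\qquad|\dot w|\le C_0\bar\tau\epsilon .
\end{gathered}\tag{7}$$

The constant $C_0\ge1$ is fixed in Theorem 1. The output is $y_2=(c_0+\delta,p,f,d)$. All equations are affine and all constraints are convex, so $\Sigma_2(\epsilon,\bar\tau)$ is a convex set.

Unless stated otherwise, constants $C$, $O(\cdot)$ terms, and the word "small" depend only on the robot, $\mathcal K$, $\beta$, $\eta$, and the norms. They do not depend on the plan, its horizon, or $\bar\tau$.

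### B. Limb Motion for Approximate Simulation

Let $\phi=(c,p)$.

**Assumption 1 (nonsingularity).** The matrix $\begin{bmatrix}D\phi\\A\end{bmatrix}$ has full row rank on $\mathcal K$.

Its kernel $H_q$ consists of the velocities that move no foot and carry no momentum. Let $\Pi(q)$ be the orthogonal projection onto $H_q$. The last three columns of the pseudoinverse give a smooth matrix $B(q)$ with $D\phi\,B=0$ and $AB=\mathbf I$.

**Assumption 2 (momentum storage).** For each $q\in\mathcal K$, the vectors $\Omega_q(v_1,v_2)$ with $v_1,v_2\in H_q$ span $\mathbb R^3$.

By continuity, both assumptions extend to a uniform neighborhood of $\mathcal K$.

**Theorem 1.** *Under Assumption 1, there is a choice of $C_0$ for which the following hold for every plan and every $\bar\tau\ge1$.*

*(a) For small $\epsilon$, there is an exact interface*

$$\Sigma_1(\epsilon,\bar\tau)\to\Sigma_2\big((1+C\epsilon)\epsilon,\ (1+C\sqrt\epsilon)\bar\tau\big).$$

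*(b) Suppose that Assumption 2 also holds. There is a constant $K\ge1$ such that, whenever $\lambda,\mu>0$ satisfy $\mu\min(\lambda,\lambda^3)\ge K$, there is an exact interface*

$$\Sigma_2(\epsilon,\bar\tau)\to\Sigma_1\big((1+\lambda)\epsilon,\ (1+\mu)\bar\tau\big)$$

*for all small $\epsilon$. Here the smallness threshold may also depend on $\lambda$ and $\mu$.*

The idea is to choose coordinates in which the CoM and feet are exactly linear. Every nonlinear term in the unactuated dynamics is then the derivative of a small momentum, which the wheel accounts for. Conversely, the limbs can imitate the wheel by moving in loops. We need three lemmas.

**Lemma 1.** *Under Assumption 1, there is a smooth map $\Psi(\hat q,x)=x+O(|x|^2)$, defined for $\hat q$ near $\mathcal K$ and small $x$, and invertible in $x$, with the following property. Along any curves $\hat q(t)$ and $x(t)$, the curve $q=\hat q+\Psi(\hat q,x)$ satisfies*

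$$\begin{aligned}
\phi(q)&=\phi(\hat q)+D\phi\,x,\\
A(q)\dot q&=A\dot{\hat q}+\tfrac d{dt}(Ax)+2\Omega(x,\dot{\hat q})+\Omega(x,\dot x)+R_1\dot{\hat q}+R_2\dot x .
\end{aligned}\tag{8}$$

*Coefficients on the right are evaluated at $\hat q$, and the matrices $R_i(\hat q,x)$ are smooth and $O(|x|^2)$.*

*Proof.* Given a small $e$, Assumption 1 provides a unique $x$ with

$$D\phi\,x=\phi(\hat q+e)-\phi(\hat q),\qquad Ax=Ae+\tfrac12DA[e]e,\qquad\Pi x=\Pi e .$$

Then $x=e+O(|e|^2)$, and we let $e=\Psi(\hat q,x)$ be the inverse map. Up to terms linear in $(\dot{\hat q},\dot e)$ with smooth $O(|e|^2)$ coefficients,

$$\begin{aligned}
A(q)\dot q&=A\dot{\hat q}+A\dot e+DA[e]\dot{\hat q}+DA[e]\dot e,\\
\tfrac d{dt}(Ax)&=A\dot e+DA[\dot{\hat q}]e+\tfrac12\big(DA[e]\dot e+DA[\dot e]e\big).
\end{aligned}$$

Their difference is $A\dot{\hat q}+2\Omega(e,\dot{\hat q})+\Omega(e,\dot e)$. Replacing $e$ by $x$ changes only the remainder. ∎

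**Lemma 2.** *Fix $C_1$. Suppose that $|e|\le C_1\epsilon$ and $|\ddot e|\le C_1(\bar\tau+|\dot e|^2)$ on $I$. For small $\epsilon$, we have $|\dot e|\le C\sqrt{\bar\tau\epsilon}$ and $|\ddot e|\le C\bar\tau$. The constants here depend only on $C_1$.*

*Proof.* Let $V=|\dot e(t)|>0$. On one side of $t$, the interval $I$ extends for at least $1/2$. While $\dot e$ stays within $V/2$ of $\dot e(t)$, the curve advances at rate at least $V/2$ in a fixed direction. This can last at most $4C_1\epsilon/V$. So either $V\le8C_1\epsilon$, or $\dot e$ changes by $V/2$ within that time. In the second case,

$$V/2\le C_1\big(\bar\tau+9V^2/4\big)\,4C_1\epsilon/V .$$

For small $\epsilon$, both cases give $V^2\le C\bar\tau\epsilon$. The bound on $\ddot e$ follows. ∎

The third lemma adds a prescribed angular momentum $u$ to a motion, indefinitely, without changing its CoM or feet. It uses loops of amplitude about $a$ and acceleration about $\sigma$.

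**Lemma 3.** *Under Assumptions 1 and 2, there is $\theta>0$, and for each $\sigma_0>0$ there is $a_0>0$, with the following property. Let $\sigma\ge\sigma_0$, $0<a\le a_0$, and $\nu=\sqrt{\sigma a}$. Suppose that $\dot{\hat q}$ and $u$ are Lipschitz on $I$, with*

$$|\hat q-q_0|\le\theta,\qquad|\dot{\hat q}-\dot q_0|\le\theta\nu,\qquad|u|\le\theta a\nu. \tag{9}$$

*Then there is a curve $q$, depending causally on $(\hat q,u)$, such that*

$$\phi(q)=\phi(\hat q),\qquad A(q)\dot q=A(\hat q)\dot{\hat q}+u, \tag{10}$$

$$|q-\hat q|\le Ca,\qquad|\dot q-\dot{\hat q}|\le C\nu,\qquad|\ddot q-\ddot{\hat q}|\le C\big(\sigma+a|\ddot{\hat q}|+|\dot u|\big). \tag{11}$$

*The constant $C$ does not depend on $\sigma_0$.*

*Proof.* Put $h=\sqrt{a/\sigma}$, so that $a=\nu h$ and $\nu=\sigma h$. We write $o(\cdot)$ for estimates that hold uniformly as $a_0\to0$ with $\sigma_0$ fixed. Thus $a,h=o(1)$, and we take $a,h,\theta\le1$. Since $|\dot{\hat q}|\le\beta+\nu$,

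$$h|\dot{\hat q}|=o(1),\qquad a|\dot{\hat q}|=o(\nu). \tag{12}$$

*Step 1: reduction to three variables.* We seek

$$q=\hat q+\Psi(\hat q,\zeta),\qquad\zeta=\Pi(\hat q)\xi+B(\hat q)z,$$

where $\xi$ is a loop that we choose and $z\in\mathbb R^3$. Then $D\phi\,\zeta=0$ and $A\zeta=z$. By (8), the first equation of (10) holds, and the second becomes

$$\dot z=u-2\Omega(\zeta,\dot{\hat q})-\Omega(\zeta,\dot\zeta)-R_1\dot{\hat q}-R_2\dot\zeta. \tag{13}$$

On the right, $\dot z$ has coefficient $O(|\zeta|)$. For small $\xi$ and $z$, we can therefore solve for it:

$$\dot z=F_0u+F_1\dot{\hat q}+F_2\dot\xi,\qquad z(0)=0. \tag{14}$$

The matrices $F_i(\hat q,\xi,z)$ are smooth, and $F_1,F_2$ vanish at $\xi=z=0$. It remains to choose $\xi$ so that $z$ stays small.

*Step 2: the loops.* Fix $\psi\in C_c^\infty(0,1)$ with $2\int(\psi'')^2=1$. At time $t_i=ih$, let $z_i=z(t_i)$ and $\ell=z_i/|z_i|$. If $z_i=0$, let $\ell$ be a fixed unit vector. Write $\Omega_i=\Omega_{\hat q(t_i)}$.

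By Assumption 2 and compactness, there is a uniform $\kappa>0$ for which we can select unit vectors $v_1,v_2\in H_{\hat q(t_i)}$ with $\ell\cdot\Omega_i(v_1,v_2)\ge\kappa$. On $[t_i,t_{i+1}]$, set

$$\xi(t)=\pm a\big(\psi''(s)v_1+\psi'(s)v_2\big),\qquad s=(t-t_i)/h .$$

For either sign, $|\xi|\le Ca$, $|\dot\xi|\le C\nu$, and $|\ddot\xi|\le C\sigma$. Over the window,

$$\int\xi\,dt=0,\qquad\int\Omega_i(\xi,\dot\xi)\,dt=a^2\,\Omega_i(v_1,v_2). \tag{15}$$

We use the sign to handle the term $2\Omega(\zeta,\dot{\hat q})$ in (13), which may be much larger than $a\nu$. Predict $\hat q$ from the plan by $\tilde q(t)=\hat q(t_i)+q_0(t)-q_0(t_i)$, and solve

$$\dot{\tilde z}=-2\Omega_{\tilde q}\big(\Pi(\tilde q)\xi+B(\tilde q)\tilde z,\ \dot q_0\big),\qquad\tilde z(t_i)=0. \tag{16}$$

This linear equation has uniformly bounded and Lipschitz coefficients. Hence $|\tilde z|\le Cah$ on the window. Because $\int\xi\,dt=0$, the endpoint obeys the better bound

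$$|\tilde z(t_{i+1})|\le Cah^2\le Ca^2/\sigma_0. \tag{17}$$

Reversing $\xi$ reverses $\tilde z$ and leaves (15) unchanged. Choose the sign so that $\ell\cdot\tilde z(t_{i+1})\le0$. On a final incomplete window, either sign will do. With fixed selection rules, these choices use only $z_i$, $\hat q(t_i)$, and the plan, so they are causal.

*Step 3: the error does not accumulate.* We prove by induction that $|z_i|\le Za^2$, for a constant $Z$ that depends on $\sigma_0$ and is chosen below.

While $|z|\le a$, equation (14) gives $|\dot z|\le Ca(1+\nu)=o(\nu)$. So $z$ exists throughout the window and is $o(a)$ there. Together with (12), this gives $\zeta=\xi+o(a)$ and $\dot\zeta=\dot\xi+o(\nu)$. Therefore

$$\Omega(\zeta,\dot\zeta)+R_1\dot{\hat q}+R_2\dot\zeta=\Omega_i(\xi,\dot\xi)+o(a\nu).$$

By (9), $|\hat q-\tilde q|\le\theta\nu h$. Replacing $(\hat q,\dot{\hat q})$ by $(\tilde q,\dot q_0)$ throughout $2\Omega(\zeta,\dot{\hat q})$ thus changes it by at most $C\theta a\nu$. Subtracting (16) from (13), we find that $\rho=z-\tilde z$ satisfies

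$$\big|\dot\rho+\Omega_i(\xi,\dot\xi)\big|\le C|\rho|+\big(C\theta+o(1)\big)a\nu .$$

Gronwall's inequality gives $|\rho|\le C(Z+1)a^2=o(a\nu)$. Fix $\theta$ so that $C\theta\le\kappa/4$. This choice does not involve $\sigma_0$. For small $a_0$, integration over the window then gives

$$z_{i+1}-z_i=\tilde z(t_{i+1})-a^2\Omega_i(v_1,v_2)+E_i,\qquad|E_i|\le\kappa a^2/2 .$$

The component of this increment along $\ell$ is at most $-\kappa a^2/2$. By (17), its length is at most $Ya^2$, where $Y=C(1+1/\sigma_0)$ does not depend on $Z$. Hence

$$|z_{i+1}|^2\le|z_i|^2-\kappa a^2|z_i|+Y^2a^4 .$$

If $|z_i|\ge Y^2a^2/\kappa$, then $|z_{i+1}|\le|z_i|$. Otherwise $|z_{i+1}|\le(Y^2/\kappa+Y)a^2$. The choice $Z=Y^2/\kappa+Y$ closes the induction.

*Step 4: the bounds.* We now have $|z|\le a$ and $|\dot z|\le C\nu$ on all of $I$. Each of $a$, $\nu$, and $\nu^2$ is at most $\sigma$. Differentiating (14) therefore gives

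$$|\ddot z|\le C\big(\sigma+a|\ddot{\hat q}|+|\dot u|\big).$$

Finally, $q-\hat q$ is a smooth function of $(\hat q,\xi,z)$ that vanishes at $\xi=z=0$. Differentiating it twice gives (11). ∎

*Proof of Theorem 1.* We begin with two estimates used in both parts. Suppose that

$$|x|\le C\epsilon,\qquad|\dot x|\le C\sqrt{\bar\tau\epsilon},\qquad|\ddot x|\le C\bar\tau. \tag{18}$$

By Lemma 1, the curve $q_0+\Psi(q_0,x)$ has $\delta=Jx$, $p=p(q_0)+Dp\,x$, and $k=\mathcal L(x)+N(x)$, where

$$N(x)=\hat\Omega(x,\dot x)+R_3\dot q_0+R_2\dot x \tag{19}$$

and $R_3(q_0,x)$ is smooth and $O(|x|^2)$. The chain rule gives

$$|N(x)|\le C\sqrt{\bar\tau\epsilon^3},\qquad\big|\tfrac d{dt}N(x)\big|+\big|\tfrac{d^2}{dt^2}\big(\Psi(q_0,x)-x\big)\big|\le C\bar\tau\epsilon. \tag{20}$$

Next, suppose that $f$ satisfies (3) and the first equation of (5) with $\delta=Jx$. Since the cones point upward, $\sum_j|f_j|\le C\bar\tau$. For any curve $q=q_0+e$ with $e$ small, the torque given by the joint rows of (4) then obeys

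$$|\tau-\tau_2|\le C\big(\bar\tau|e|+|\dot e|+|\dot e|^2+|\ddot e-\ddot x|\big). \tag{21}$$

*(a)* Take a trajectory of $\Sigma_1(\epsilon,\bar\tau)$ and put $e=q-q_0$. Let $p_s$ collect the coordinates of a given set of feet. At almost every time when these are the stance feet, the first two derivatives of $p_s(q)-p_s(q_0)$ vanish. Thus

$$|Dp_s\,\ddot q|\le C(1+|\dot q|^2).$$

The contact term in (4) has the form $Dp_s^T\Lambda$. By Assumption 1, $Dp_sM^{-1}Dp_s^T$ has a uniformly bounded inverse. Solving for $\Lambda$ gives $|\ddot e|\le C(\bar\tau+|\dot e|^2)$. In flight, this bound follows directly from (4).

By Lemma 2, $e$ satisfies (18). So does the curve $x$ defined by $e=\Psi(q_0,x)$. Set $w=N(x)$ and keep $f$ and $d$. The quantities $\delta$, $p$, and $k$ are unchanged, so (3) and (5) hold and $y_2=y_1$.

We have $\|x\|\le\epsilon+C\epsilon^2$, and (20)–(21) give $\|\tau_2\|\le(1+C\sqrt\epsilon)\bar\tau$. The other limits in (7) follow from (18) and (20) once $C_0$ is large enough. We fix such a $C_0$. The map is causal because $(x,w)$ depends only on the time and the current $(q,\dot q)$.

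*(b)* Take a trajectory of $\Sigma_2(\epsilon,\bar\tau)$. By Lemma 2, it satisfies (18). Put $\hat q=q_0+\Psi(q_0,x)$ and $u=w-N(x)$. Then

$$|\dot{\hat q}-\dot q_0|\le C\sqrt{\bar\tau\epsilon},\qquad|u|\le C\sqrt{\bar\tau\epsilon^3},\qquad|\dot u|\le C\bar\tau\epsilon .$$

For a constant $C_2\ge1$ chosen below, set

$$a=\lambda\epsilon/C_2,\qquad\sigma=\mu\bar\tau/C_2,\qquad\sigma_0=\mu/C_2 .$$

The last two conditions in (9) hold if both $\mu\lambda$ and $\mu\lambda^3$ are at least $K=CC_2^4/\theta^2$. The first condition and $a\le a_0$ hold for small $\epsilon$.

Let $q$ be the curve from Lemma 3. It has the CoM and feet of $\hat q$, and

$$k=\mathcal L(x)+N(x)+u=\mathcal L(x)+w .$$

It therefore satisfies (3) and (5) with the given $f$ and $d$. Defining $\tau$ by the joint rows of (4), we obtain a whole-body trajectory with $y_1=y_2$. By (11), (20), and (21),

$$\|q-q_0-x\|\le C(a+\epsilon^2),\qquad\|\tau-\tau_2\|\le C\sigma+C(\sqrt\epsilon+a)\bar\tau. \tag{22}$$

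The constant in (22) does not depend on $C_2$, so we take $C_2\ge2C$. For small $\epsilon$, the two bounds are then at most $\lambda\epsilon$ and $\mu\bar\tau$. ∎

**Remark 1.** Neither interface alters a contact force, which is why no contact margin is needed. The interface in (b) reads the plan only $h=\sqrt{\lambda\epsilon/(\mu\bar\tau)}$ ahead. It uses no future values of $x$, $w$, or $d$.

### C. Optimization-Based Whole-Body Control

Let $\mathcal D$ be any nonempty set of disturbance signals bounded by $\beta$. A *policy* for $\Sigma_i(\epsilon,\bar\tau)$ is a causal map that assigns to each $d\in\mathcal D$ a trajectory with that disturbance, all from one initial state of the policy's choosing. This is a nonanticipative strategy in the sense of [17]. It covers all feedback controllers, and it may use the present value of $d$.

Let $\epsilon_i^*(\bar\tau)$ be the infimum of those $\epsilon$ for which a policy exists. Thus $\epsilon_1^*$ is the best precision with which the robot can robustly follow the plan.

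**Corollary 1.** *Under Assumptions 1 and 2, for each $\gamma\in(0,1]$ there is $\epsilon_\gamma>0$, independent of the plan, of $\mathcal D$, and of $\bar\tau\ge1$, with the following properties. If $\epsilon_1^*(\bar\tau)<\epsilon_\gamma$, then*

$$\epsilon_2^*\big((1+\gamma)\bar\tau\big)\le(1+\gamma)\,\epsilon_1^*(\bar\tau).$$

*If $\epsilon_2^*(\bar\tau)<\epsilon_\gamma$, then*

$$\begin{aligned}
\epsilon_1^*\big((1+\gamma)\bar\tau\big)&\le(1+K/\gamma)\,\epsilon_2^*(\bar\tau),\\
\epsilon_1^*\big((1+K/\gamma^3)\bar\tau\big)&\le(1+\gamma)\,\epsilon_2^*(\bar\tau).
\end{aligned}$$

*Proof.* A policy followed by an exact interface is a policy. Apply Theorem 1(a) for the first inequality. For the others, apply Theorem 1(b) with $(\lambda,\mu)=(K/\gamma,\gamma)$ and $(\gamma,K/\gamma^3)$. ∎

For fixed $\epsilon$, the policies for $\Sigma_2$ form a convex set. Finding $\epsilon_2^*$ therefore reduces by bisection to convex feasibility problems. An infeasible problem gives a lower bound for every whole-body controller, and a feasible one yields a controller. Any cost that depends only on the output is preserved exactly. This includes the CoM error studied in [4].

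The constant factor disappears in two useful cases. The first is a slow correction that does not use the wheel.

**Corollary 2.** *Under Assumptions 1 and 2, fix $\bar\tau\ge1$ and $\sigma>0$, and let $\epsilon$ be small depending also on these. Every trajectory of $\Sigma_2(\epsilon,\bar\tau)$ with $w=0$ and $|\dot x|\le\epsilon$ has the same output as a whole-body trajectory that satisfies, on all of $I$,*

$$\|q-q_0-x\|\le C\sigma^{-1/3}\epsilon^{4/3},\qquad\|\tau-\tau_2\|\le C\sigma .$$

*Proof.* In the proof of Theorem 1(b), we now have $|u|\le C\epsilon^2$ and $|\dot{\hat q}-\dot q_0|\le C\epsilon$. So (9) holds for small $\epsilon$ when $a$ is a large enough constant multiple of $\sigma^{-1/3}\epsilon^{4/3}$. Apply (22). ∎

The second case allows a small error in the external moment. It needs no assumption on the limbs.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\bar\tau\epsilon$ is small. There is an interface from $\Sigma_2(\epsilon,\bar\tau)$ into $\Sigma_1$, and another into the trajectories of $\Sigma_2$ with $w=0$. Each multiplies $\epsilon$ and $\bar\tau$ by at most $1+C\sqrt{\bar\tau\epsilon}$. Each preserves the output, except that $d_m$, and with it the bound on $d$, changes by at most $C\sqrt{\bar\tau\epsilon^3}$.*

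*Proof.* Put $x'=x+B(q_0)z$, where

$$\dot z+z=w-w',\qquad z(0)=0 .$$

For the first interface, take $w'=N(x')$ and $q=q_0+\Psi(q_0,x')$. For the second, take $w'=0$.

While $|z|\le\epsilon$, the coefficient of $\dot z$ in $w'$ is $O(\epsilon)$. So the equation can be solved for $\dot z$, and $|\dot z+z|\le C\sqrt{\bar\tau\epsilon^3}$. It follows that $|z|,|\dot z|\le C\sqrt{\bar\tau\epsilon^3}<\epsilon$ on all of $I$. Differentiating the equation gives $|\ddot z|\le C\bar\tau\epsilon$. The stated limits now follow from (6), (20), and (21).

The quantities $\delta$ and $p$ are unchanged, while $k$ changes by $2\Omega(Bz,\dot q_0)-z$. The derivative of this change is $O(\sqrt{\bar\tau\epsilon^3})$, and we add it to $d_m$. ∎

For exact outputs, Assumption 2 cannot be dropped. Call the robot *convex up to a constant factor* on $\mathcal K$ if, for all $\beta$ and $\eta$, there are $K',\epsilon'>0$ with the following property. For every plan, every $\bar\tau\ge1$, and every $\epsilon\le\epsilon'$, each convex combination of outputs of $\Sigma_1(\epsilon,\bar\tau)$ is an output of $\Sigma_1(K'\epsilon,K'\bar\tau)$.

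This definition does not mention $\Sigma_2$. It says that nearby motions can be blended without violating the dynamics, a question studied for animation in [18].

**Theorem 2.** *Under Assumption 1, the robot is convex up to a constant factor on $\mathcal K$ if and only if Assumption 2 holds.*

*Proof.* If Assumption 2 holds, map the trajectories into $\Sigma_2(2\epsilon,2\bar\tau)$ by Theorem 1(a). Combine them there, and return by Theorem 1(b) with $(\lambda,\mu)=(K,1)$.

Conversely, suppose that $\ell\cdot\Omega$ vanishes on $H_{q_*}\times H_{q_*}$ for some $q_*\in\mathcal K$ and $\ell\ne0$. Take the constant plan $q_*$, with no foot constraints or contacts, on $[0,2T_1+1]$, where $T_1=\epsilon^{-2}$. Choose $v_1,v_2$ with $\ell\cdot\hat\Omega(v_1,v_2)\ne0$. By (2), two rigid translations will do.

Let $\chi$ be a translate of a fixed smooth step, equal to $0$ on $I_1=[0,T_1]$ and to $1$ on $I_2=[T_1+1,2T_1+1]$. Put

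$$x^\pm=\pm\epsilon\chi(t)(v_1\cos t+v_2\sin t).$$

Let $d$ supply the wrench required by (5), which is allowed if $\beta$ is large enough. Then the curves $q_*+\Psi(q_*,x^\pm)$ lie in $\Sigma_1(C\epsilon,\bar\tau)$ for a fixed $\bar\tau$.

Suppose that the average of their outputs is the output of a trajectory in $\Sigma_1(K'C\epsilon,K'\bar\tau)$. Constants may now depend on $K'$ and $\bar\tau$. This trajectory has constant CoM and feet. When (5) is averaged over the two signs, the terms linear in $x^\pm$ cancel. Its angular momentum is therefore

$$L=L_0+\tfrac12\big(N(x^+)+N(x^-)\big)$$

for a constant $L_0$. By (19),

$$L=L_0\ \text{ on }I_1,\qquad L=L_0+\epsilon^2\hat\Omega(v_1,v_2)+O(\epsilon^3)\ \text{ on }I_2. \tag{23}$$

Write the trajectory as $q_*+\Psi(q_*,x)$. Since $D\phi\,x=0$, we have $x=\xi+Bz$ with $\xi\in H_{q_*}$. The proof of Theorem 1(a) gives $x=O(\epsilon)$ and $\dot x=O(\epsilon^{1/2})$. So (8) reads

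$$L=\dot z+\Omega(x,\dot x)+O(\epsilon^{5/2}).$$

Averaging over $I_1$ shows that $L_0=O(\epsilon^{3/2})$. Hence $L$ and $\dot z$ are $O(\epsilon^{3/2})$ throughout. Using $\ell\cdot\Omega(\xi,\dot\xi)=0$, we obtain

$$\ell\cdot L=\tfrac d{dt}\,\ell\cdot\big(z+\Omega(Bz,\xi)\big)+O(\epsilon^{5/2}).$$

The mean of $\ell\cdot L$ over each of $I_1$ and $I_2$ is thus $O(\epsilon^{5/2})$. This contradicts (23) for small $\epsilon$. ∎

## IV. Examples

### A. Robots That Can Store Momentum

Call an actuated ball joint *free* if no foot lies beyond it and the link immediately beyond it is solid, meaning that its mass is not concentrated in a plane. The waist, neck, shoulders, and wrists of an anthropomorphic model are six free ball joints.

**Proposition 2.** *(a) A robot with six free ball joints satisfies Assumption 2 at every posture, whatever its masses and link lengths.*

*(b) Let a robot have a free ball joint, and scale the density of everything beyond it by $s$. If Assumption 1 holds at $s=0$, then both assumptions hold on $\mathcal K$ for all small $s>0$. At any one posture in $\mathcal K$, they hold for all but finitely many $s>0$.*

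*Proof.* (a) Given a unit vector $\ell$, we must find $v_1,v_2\in H_q$ with $\ell\cdot\Omega(v_1,v_2)\ne0$. Choose axes with $\ell$ as the third. For $\alpha\in\mathbb C^6$, let $v_\alpha$ give ball joint $j$ the relative angular velocity $(\operatorname{Re}\alpha_j,\operatorname{Im}\alpha_j,0)$, with the base and all other joints at rest. No foot moves.

Let $o_j$ be the center of joint $j$, and let $\mathbb 1_j$ indicate the part of the robot beyond it. The first two velocity components of a material point at position $X$ form the complex number

$$U_\alpha=-\mathrm i\textstyle\sum_j\alpha_j\,\ell\cdot(X-o_j)\,\mathbb 1_j .$$

This is complex-linear in $\alpha$. So the first two components of linear momentum vanish under the single complex equation $\int U_\alpha\,dm=0$.

Each of the other four momentum components is a real-linear function of $\alpha$. Requiring it to vanish at both $\alpha$ and $\mathrm i\alpha$ is one more complex-linear equation. Five equations in six unknowns have a solution $\alpha\ne0$. Then $v_\alpha,v_{\mathrm i\alpha}\in H_q$, and (2) gives

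$$\ell\cdot\Omega(v_\alpha,v_{\mathrm i\alpha})=\int|U_\alpha|^2\,dm .$$

Among the joints with $\alpha_j\ne0$, take one nearest the base. On the link just beyond it, $U_\alpha$ vanishes only in a plane. The integral is therefore positive.

(b) Let $v_\omega$ turn only the ball joint, with angular velocity $\omega$, and let $o$ be its center. By (2),

$$\hat\Omega(v_\omega,v_{\omega'})=sQ(\omega\times\omega'),\qquad Q=\int(X-o)(X-o)^T\,dm\succ0, \tag{24}$$

where the integral is over the unscaled mass beyond the joint.

At $s=0$ we have $v_\omega\in H_q$, so $\Pi v_\omega=v_\omega+O(s)$. Since $v_\omega$ moves only mass of order $s$,

$$\Omega(\Pi v_\omega,\Pi v_{\omega'})=sQ(\omega\times\omega')+O(s^2).$$

The three vectors given by cyclic pairs of coordinate axes thus have determinant $s^3\det Q+O(s^4)$, uniformly on $\mathcal K$. This is nonzero for small $s>0$.

At a fixed posture, this determinant and the Gram determinant of the matrix in Assumption 1 are nonzero rational functions of $s$. Each has finitely many zeros. ∎

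**Remark 2.** The counterexample in Theorem 2 need not use disturbances. Suppose that the robot has a free ball joint and can stand at $q_*$ with its supporting wrench in the interior of the contact wrench cone. By (24), $v_1$ and $v_2$ can be rotations of that joint. The feet then stay fixed, and for small $\epsilon$ bounded contact forces supply the required wrench with $d=0$.

### B. Turning on Ice

This example shows that the wheel cannot be removed from $\Sigma_2$. Let a robot satisfying both assumptions stand on level frictionless ground, with its CoM above the support polygon and $d=0$.

Follow the vector field $Be_3$ for a short distance, where $e_3$ is vertical, and include the resulting curve $\Gamma:[0,1]\to\mathbb R^{n+6}$ in $\mathcal K$. Along $\Gamma$ the CoM and feet are fixed, and

$$\Theta=\int_0^1e_3\cdot A\Gamma'\,ds>0 .$$

The plan $q_0(t)=\Gamma(\sin^2(\pi t/T))$ turns the body and then turns it back.

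Take $x=0$, constant contact forces that balance the weight, and $w=-A\dot q_0$. Then $w=O(T^{-1})$ and $\dot w=O(T^{-2})$. This is a trajectory of $\Sigma_2(CT^{-2/3},\bar\tau)$ for a fixed $\bar\tau$. By Corollary 1, $\epsilon_1^*(2\bar\tau)\to0$ as $T\to\infty$.

Now impose $w=0$, as ordinary linearization does. All forces are vertical, so (5) makes $e_3\cdot\mathcal L(x)$ constant. Its integrals over the two halves of $[0,T]$ are therefore equal. The term $A\dot q_0$ contributes $\Theta$ to the first and $-\Theta$ to the second. The other terms in (6) contribute $O(\sup|x|)$, because the length of the path does not depend on $T$. Hence $\sup|x|\ge\Theta/C$ for every $T$ and every torque limit.

Linearization thus predicts an error bounded away from zero, while the true optimum tends to zero.

## V. Conclusion

Near a nonsingular plan with fixed footholds, impact-free whole-body tracking is convex up to a constant factor exactly when the limbs can store angular momentum about every axis. A linear model with one reaction wheel then brackets the best precision of all controllers, over any horizon and without contact margins.

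We have not optimized the constants or evaluated them for a particular robot. The convex problems are posed in continuous time, and the interface assumes an exact model and measured disturbances. Impacts, adjustable footholds, and the straight-leg postures handled by the controller of [4] remain open.
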